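# In-Context Conformal Prediction with Few Prompts: Validity and Minimax Efficiency for Stable Black-Box Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction evaluates a pretrained predictor on one prompt but withholds part of the data from it. In-context full conformal prediction uses all $n$ examples but needs about $n$ prompts per candidate response. We determine the optimal trade-off between these extremes for stable black-box predictors. We introduce *relay calibration*, which passes coverage along a chain of growing prompts and needs no candidate grid. It has finite-sample coverage $1-\alpha$ for every predictor under exchangeability. We measure efficiency by the expected symmetric difference from the oracle interval of the full-prompt predictor. Consider i.i.d. bounded data with regular residuals, and order-invariant predictors whose output changes by $O(1/n)$ on average when an example is added. Over this class, the minimax error with $Q$ prompts is of order
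$$\min\Big\{\sqrt Q,\ \frac{\log n}{\sqrt Q}\Big\}\,n^{-Q/(2Q+1)}+n^{-1/2},$$
uniformly in $Q$. One, two and three prompts give $n^{-1/3}$, $n^{-2/5}$ and $n^{-3/7}$, and $\Theta(\log^2 n)$ prompts are necessary and sufficient for $n^{-1/2}$. Relay calibration and a pooled variant attain these rates. The lower bound holds for all adaptive black-box procedures, including those with no coverage guarantee.

## 1 Introduction

A pretrained in-context predictor replaces model fitting with the evaluation of a prompt. Anonymous (2026) uses this to run full conformal prediction (Vovk et al., 2005) without refitting. That work proves validity for order-invariant predictors. Under two stability conditions, it also proves an oracle approximation whose calibration term is $n^{-1/2}$ when average stability is of order $1/n$. On a grid of $G$ candidates, the procedure makes $G(n+1)$ evaluations per test point, nearly all on different prompts. Split conformal prediction (Papadopoulos et al., 2002; Lei et al., 2018) needs one prompt, but every calibration example is lost to the predictor. How many prompts does it take to use the whole sample for both prediction and calibration?

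Several methods lie between these extremes. Cross-conformal prediction and the jackknife+ avoid the grid, with worst-case guarantees near $1-2\alpha$ (Vovk, 2015; Barber et al., 2021). Bhattacharyya et al. (2026) give distribution-free guarantees for approximate full conformal prediction through a tournament correction. Ndiaye (2022) and Lee & Zhang (2025) avoid repeated fitting, but their validity depends on a known stability bound. Cong & Liu (2026) use approximate leave-one-out formulas, and Das et al. (2026) optimize a single split. For stable algorithms, Steinberger & Leeb (2023) and Liang & Barber (2025) establish training-conditional coverage of methods that refit at least once per observation or candidate. To our knowledge, the best accuracy attainable with a given number of fits has not been determined.

Our starting point is that a long prompt need not be calibrated from scratch. If a shorter prompt already has a valid interval, a small holdout block can transfer its coverage to the longer prompt. The transfer error is governed by how often the two predictors disagree. This is the variance-reduction principle of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Prediction-powered inference (Angelopoulos et al., 2023) and the transport of synthetic conformal scores (Bashari et al., 2025) use auxiliary information in a related way. Our transfer is a rank operation, so it preserves coverage even for unstable predictors.

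**Contributions.**

- We construct grid-free intervals with coverage at least $1-\alpha$ under exchangeability. The predictor is arbitrary and may depend on the order of its prompt.
- For i.i.d. bounded data with regular residuals, we bound their distance to the full-prompt oracle under one average stability condition. Order invariance is used only for budgets above about $2\log n$ prompts.
- We prove a lower bound for every adaptive, randomized black-box procedure. At stability of order $1/n$, the two bounds match up to constants for every budget. Distribution-free validity therefore costs at most a constant factor in minimax error.

## 2 Conformal prediction with few prompts

Write $Z_i=(x_i,y_i)$, $D_k=(Z_1,\dots,Z_k)$ and $\gamma=1-\alpha\in(0,1)$. Let $f(D,x)$ be a fixed measurable predictor. A **call** fixes one finite prompt $D$ and allows $f(D,\cdot)$ to be evaluated at finitely many covariates. If query tokens do not affect the context or each other, a call is one forward pass with a batch of queries. For a classical learning algorithm, it is one fit.

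Throughout, the $(m+1)$th smallest of $m$ numbers is $+\infty$.

**Relay calibration.** Divide the end of $D_n$ into consecutive blocks $B_1,\dots,B_J$ of sizes $m_1,\dots,m_J$. Let $g_j$ be the predictor prompted with all examples that precede $B_j$.

1. Let $t_1$ be the $\lceil\gamma(m_1+1)\rceil$th smallest residual $|y_i-g_1(x_i)|$ over $i\in B_1$.
2. For $j=2,\dots,J$, count the points of the next block that the previous interval covers:
$$a_j=\#\{i\in B_j:\ |y_i-g_{j-1}(x_i)|\le t_{j-1}\}.$$
Let $t_j$ be the $(a_j+1)$th smallest residual $|y_i-g_j(x_i)|$ over $i\in B_j$.
3. Return $\widehat\Gamma(x)=[g_J(x)-t_J,\ g_J(x)+t_J]$.

This takes $J$ calls. For $J=1$ it is split conformal prediction.

**Pooled relay calibration.** For large budgets we combine $K$ relays. Fix a further block size $m$. Reserve the last $m$ examples, and let $\mathcal D=D_{n-m}$.

1. Draw $K$ independent uniform orderings of $\mathcal D$. In each, call the last $m$ positions its *slots*, and run a $J$-stage relay on the preceding examples. Let $g^{(k)}$ be the final predictor of relay $k$.
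2. Let $a$ be the total number of slots covered by their own relay's interval. Each slot has a residual under its own relay's final predictor. Let $T$ be the $a$th smallest of these $Km$ residuals, with $T=0$ if $a=0$.
3. Put $s(x,y)=|y-g^{(1)}(x)|$, and find the first reserved example $z$ with $s(z)>T$. In $\mathcal D$, replace the example occupying the last slot of ordering 1 by $z$. Repeat steps 1 and 2 with the same orderings, and call the result $T(z)$.
4. If $z$ exists and $s(z)>T(z)$, return $[g^{(1)}(x)-T,\ g^{(1)}(x)+T]$. Otherwise use an infinite radius.

This takes at most $2KJ$ calls. Step 3 checks a single error of the proposed interval against a valid, candidate-dependent rule. As in rejection sampling, one check suffices to inherit that rule's guarantee.

**Finite-sample validity.** Neither procedure needs stability or order invariance for coverage.

**Theorem 1 (Finite-sample validity).** *Let $Z_1,\dots,Z_{n+1}$ be exchangeable. For every $f$ and all deterministic block sizes that fit in the sample, both procedures satisfy $\mathbb P\{y_{n+1}\in\widehat\Gamma(x_{n+1})\}\ge1-\alpha$. For the pooled procedure, the probability includes the random orderings.*

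The proof is in Appendix A.

**Practical computation.** The radius does not depend on the test covariate, so calibration is done once for all test points. With the block sizes below, a relay evaluates at most $n$ queries in total. Its prompts are prefixes of one sequence, so a causal Transformer can serve them all from one cache.

## 3 Statistical efficiency of relay intervals

**Statistical model.** Fix the inference task, and let the $Z_i$ be i.i.d. from a distribution $P$. Write $f_k=f(D_k,\cdot)$. For a function $g$, let $F_g(t)=P\{|y-g(x)|\le t\}$.

**Oracle benchmark.** Let $q_n=\inf\{t:F_{f_n}(t)\ge\gamma\}$ and
$$\Gamma^\circ(x)=[f_n(x)-q_n,\ f_n(x)+q_n].$$
This oracle places all $n$ examples in the prompt and knows the resulting residual distribution. It is the training-conditional version of the regular oracle of Lei et al. (2018). We use it because it isolates the cost of calibration and remains meaningful when $f_n$ is inconsistent.

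### 3.1 Prompt stability and oracle approximation

**Assumption 1 (Prompt stability).** For an independent covariate $x$ and all $\lfloor n/2\rfloor\le k<n$,
$$\mathbb E|f_{k+1}(x)-f_k(x)|\le\rho .$$

For order-invariant predictors, this implies the average replace-one condition of Anonymous (2026) with rate $2\rho$. We assume nothing about prompts containing hypothetical responses.

**Assumption 2 (Regular residuals).**

(i) $|y|\le M$, $|f|\le M$, and $y$ has a conditional density given $x$ bounded by $C_y$.

(ii) Almost surely, $|F_{f_n}(t)-\gamma|\ge c_0\min\{|t-q_n|,1\}$ for all $t\ge0$.

Part (ii) follows from a lower bound on the residual density in a fixed neighborhood of $q_n$. Under part (i), we replace an infinite output radius by $2M$, which leaves coverage unchanged.

Let $L=\log(1/\rho)$ and
$$R(Q,\rho)=\min\Big\{\sqrt Q,\ \frac{L}{\sqrt Q}\Big\}\,\rho^{Q/(2Q+1)}.$$
Given a budget of $Q$ calls, set
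$$J=\min\{Q,\lfloor L\rfloor\},\qquad r=\rho^{-1/(2J+1)},\qquad m_j=\big\lceil r^{2J+1-j}/12\big\rceil. \tag{1}$$
If $Q<2\lfloor L\rfloor$, use one relay. Otherwise use the pooled procedure with $K=\lfloor Q/(2J)\rfloor$ and $m=\lceil\rho^{-1/2}\rceil$.

**Theorem 2 (Oracle approximation).** *Let $1/n\le\rho\le2^{-20}$, and let Assumptions 1 and 2(i) hold. If $Q\ge2\lfloor L\rfloor$, suppose also that $f$ is invariant to the order of its prompt. The procedure above makes at most $Q$ calls and satisfies*
$$\mathbb P\{y_{n+1}\in\widehat\Gamma(x_{n+1})\triangle\Gamma^\circ(x_{n+1})\}\le C\{R(Q,\rho)+\sqrt\rho\}.$$
*If Assumption 2(ii) also holds, then*
$$\mathbb E\,\mathrm{Leb}\{\widehat\Gamma(x_{n+1})\triangle\Gamma^\circ(x_{n+1})\}\le C\{R(Q,\rho)+\sqrt\rho\}.$$
*The constant $C$ depends only on $\alpha,M,C_y$ and, in the second bound, $c_0$.*

The first bound also controls the mean absolute deviation of training-conditional coverage from $1-\alpha$. The second controls the deviation of the length from $2q_n$. The proof is in Appendix B.

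For one relay, the leading error terms are
$$\frac1{\sqrt{m_1}}+\Big(\rho\sum_{j=2}^J\frac{m_{j-1}}{m_j}\Big)^{1/2}+\rho\,m_J .$$
They come from the initial calibration, the transfers, and the examples missing from the last prompt. A single split forces $m_1=m_J$. A relay lets the first block be large and the last block small.

**Proposition 1 (Examples).** *For bounded responses, Assumption 1 holds with $\rho=O(1/n)$ for:*

*(a) any softmax average of the responses with logits $\ell(x,x_i)$, for an arbitrary real-valued function $\ell$;*

*(b) nearest-neighbor regression with any number $\nu\le n/2$ of neighbors, when distances have no ties;*

*(c) the softmax Transformer $f_{h,\varepsilon}$ of Anonymous (2026, Theorem 3), in that paper's Hölder model, with $h=n^{-1/(2\beta+d)}$ and $\varepsilon=1/(en)$.*

The proof is in Appendix D.

## 4 Minimax lower bounds for black-box procedures

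A **$Q$-call procedure** receives $D_n$, $x_{n+1}$ and independent randomness. It makes at most $Q$ adaptively chosen calls and returns a measurable set. Its prompts may contain repeated, relabeled or fabricated examples, including $(x_{n+1},z)$ for any $z$. It has no other access to $f$ or $P$, and it need not satisfy any coverage guarantee.

Fix $M\ge2$, $C_y\ge1/2$ and $0<c_0\le\alpha/5$. Let $\mathcal C(n,\rho)$ consist of all pairs $(P,f)$ that satisfy Assumptions 1 and 2 with $f$ order-invariant.

**Theorem 3 (Lower bound).** *There is $c>0$, depending only on $\alpha$, such that for $1/n\le\rho\le2^{-20}$, every $Q\ge1$ and every $Q$-call procedure,*
$$\sup_{(P,f)\in\mathcal C(n,\rho)}\mathbb E\big|\mathrm{Leb}\{\widehat\Gamma(x_{n+1})\}-2q_n\big|\ge c\{R(Q,\rho)+n^{-1/2}\}.$$

The proof, in Appendix C, hides an independent perturbation of the learning curve at each dyadic holdout size. A call holding out $h$ examples says nothing about perturbations at scales well below $h$. It also supplies too few residuals to resolve those far above $h$. Each call therefore resolves only a limited range of scales. The product prior follows Assouad (1983). Kim & Barber (2023) use a related black-box model to study the testing of stability.

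**Corollary 1 (Optimal number of prompts).** *Fix $A\ge1$. For all sufficiently large $n$, uniformly in $Q\ge1$,*
$$\inf_{Q\text{-call}}\ \sup_{\mathcal C(n,A/n)}\mathbb E\,\mathrm{Leb}(\widehat\Gamma\triangle\Gamma^\circ)\ \asymp\ \min\Big\{\sqrt Q,\frac{\log n}{\sqrt Q}\Big\}\,n^{-Q/(2Q+1)}+n^{-1/2}.$$
*The same holds if the infimum is restricted to procedures with coverage at least $1-\alpha$ for every predictor and every exchangeable law. The minimax error is $O(n^{-1/2})$ if and only if $Q=\Omega(\log^2n)$.*

*Proof.* Combine Theorems 1–3, using $R(Q,A/n)\asymp R(Q,1/n)$ and $\mathrm{Leb}(\widehat\Gamma\triangle\Gamma^\circ)\ge|\mathrm{Leb}(\widehat\Gamma)-2q_n|$. Here validity is understood for responses and predictions in $[-M,M]$, where truncating the radius is harmless. For $Q\le\log n$, the inequality $e^u\ge u$ gives $nR(Q,1/n)^2=Qn^{1/(2Q+1)}\ge(\log n)/3$. For $Q\ge\log n$, we have $nR(Q,1/n)^2\asymp(\log n)^2/Q$. ∎

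**Scope.** The lower bound concerns black-box access, so particular architectures may allow cheaper computation. Its hard instances are heteroskedastic and lie outside the Hölder model of Proposition 1(c). The schedule (1) uses a stability bound, although validity does not depend on that bound being correct. The pooled procedure returns a trivial interval with probability $O(R+\sqrt\rho)$ and improves on one relay by at most $\sqrt L$. A single relay is the natural choice in practice.

## Reproducibility statement

The results are theoretical, and no experiments are reported. The appendices contain the proofs.

## A Finite-sample validity

**Lemma 1 (Coverage transfer).** *Let $Z_1,\dots,Z_{m+1}$ be exchangeable, $A$ a fixed set and $s$ a fixed score. Let $a=\#\{i\le m:Z_i\in A\}$, and let $t$ be the $(a+1)$th smallest of $s(Z_1),\dots,s(Z_m)$. Then*
$$\mathbb P\{s(Z_{m+1})\le t\}\ge\mathbb P\{Z_{m+1}\in A\}.$$
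*If the scores are almost surely distinct, the difference is at most $1/(m+1)$.*

*Proof.* Let $a^*=\#\{i\le m+1:Z_i\in A\}$. This count is symmetric in the points, and $a\le a^*\le a+1$. Let $r_i=\#\{l\le m+1:s(Z_l)<s(Z_i)\}$. Since $s(Z_{m+1})\le t$ exactly when $r_{m+1}\le a$,
$$\{r_{m+1}<a^*\}\subseteq\{s(Z_{m+1})\le t\}\subseteq\{r_{m+1}\le a^*\}.$$
At least $a^*$ indices satisfy $r_i<a^*$. With distinct scores, at most $a^*+1$ satisfy $r_i\le a^*$. Both claims follow from exchangeability and $\mathbb Ea^*/(m+1)=\mathbb P\{Z_{m+1}\in A\}$. ∎

*Proof of Theorem 1.* The first relay interval is a split conformal interval. Its coverage is at least $\gamma$, and at most $\gamma+1/(m_1+1)$ in the absence of ties.

For $j\ge2$, condition on the examples preceding $B_j$. This fixes $g_{j-1}$, $t_{j-1}$ and $g_j$, while the points of $B_j$ and the test point remain exchangeable. By Lemma 1, coverage does not decrease at stage $j$. This proves validity of the relay. When held-out residuals have no ties, it also gives
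$$\gamma\le\mathbb P\{y_{n+1}\in\widehat\Gamma(x_{n+1})\}\le\gamma+\sum_{j=1}^J m_j^{-1}. \tag{2}$$

In the pooled procedure, relay validity gives $\mathbb Ea\ge\gamma Km$. At least $a$ slots have residual at most $T$. Permuting the relays, or the slots within one ordering, leaves $T$ unchanged and preserves the law of the orderings. Hence each slot has residual at most $T$ with probability at least $\gamma$.

Define $T(z)$ for every $z$ as in step 3, and put
$$A=\{z:s(z)>T\},\qquad A^*=\{z:s(z)>T(z)\}.$$
Replacing the example in the last slot of ordering 1 by $Z_{n+1}$ preserves the joint law of the data and orderings. It does not change $g^{(1)}$. Therefore $\mathbb P\{Z_{n+1}\in A^*\}\le\alpha$.

Let $I$ be the index of the first reserved example in $A$. For each reserved index $i$, swapping $Z_i$ and $Z_{n+1}$ preserves $A$, $A^*$ and the event $\{I=i,\ Z_{n+1}\in A\}$. The miscoverage probability is thus
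$$\sum_i\mathbb P\{I=i,\ Z_{n+1}\in A,\ Z_i\in A^*\}=\sum_i\mathbb P\{I=i,\ Z_{n+1}\in A\cap A^*\}\le\alpha .\qquad∎$$

## B Proofs for interval efficiency

Write $d(g,g')=\mathbb E_x|g(x)-g'(x)|$ and $\mathcal B(g,t)=\{(x,y):|y-g(x)|\le t\}$. By Assumption 2(i), every $F_g$ is continuous and
$$|F_g(t)-F_{g'}(t)|\le P\{\mathcal B(g,t)\triangle\mathcal B(g',t)\}\le2C_y\,d(g,g'). \tag{3}$$
Bands with a common center are nested. Consequently,
$$F_g(t)=F_{g'}(t')\quad\Longrightarrow\quad P\{\mathcal B(g,t)\triangle\mathcal B(g',t')\}\le4C_y\,d(g,g'). \tag{4}$$

Suppose the output has center $g$ and radius $t\le2M$, and set
$$\mathcal E=d(g,f_n)+|F_g(t)-\gamma| .$$
By (3), both $|F_{f_n}(t)-\gamma|$ and $P\{\mathcal B(g,t)\triangle\mathcal B(f_n,q_n)\}$ are at most $C\mathcal E$. The Lebesgue symmetric difference, averaged over $x$, is at most $2d(g,f_n)+2|t-q_n|$. Under Assumption 2(ii), this is also at most $C\mathcal E$. It therefore suffices to prove $\mathbb E\mathcal E\le C(R+\sqrt\rho)$.

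### B.1 Error of one transfer

**Lemma 2.** *In Lemma 1, let the points be i.i.d. and let the score have a continuous distribution function $F$. Put $v=P(A)$ and $\delta=P(A\triangle\{F(s)\le v\})$. Then*
$$0\le\mathbb EF(t)-v\le\frac1{m+1},\qquad \mathbb E\{F(t)-v\}^2\le\frac{8\delta}m+\frac{256}{m^2}.$$

*Proof.* The first claim is Lemma 1. The variables $U_i=F(s(Z_i))$ are uniform, and $F(t)=U_{(a+1)}$ with the convention $U_{(m+1)}=1$.

For $u>0$, the event $F(t)>v+u$ requires $v+u<1$ and $\sum_{i\le m}W_i\le0$, where
$$W_i=\mathbf 1\{U_i\le v+u\}-\mathbf 1\{Z_i\in A\}.$$
Here $\mathbb EW_i=u$, $|W_i|\le1$ and $\mathbb EW_i^2\le\delta+u$. The event $F(t)<v-u$ is handled in the same way, with $W_i=\mathbf 1\{Z_i\in A\}-\mathbf 1\{U_i\le v-u\}$. Bernstein's inequality gives
$$\mathbb P\{|F(t)-v|>u\}\le2\exp\Big(-\frac{mu^2}{2\delta+4u}\Big)\le2e^{-mu^2/(4\delta)}+2e^{-mu/8}.$$
Integrating against $2u\,du$ proves the second claim. ∎

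### B.2 Proof of Theorem 2 for one relay

In (1), $J\le L$ gives $r\ge e^{1/3}$. Also $r^{J+1}\ge\rho^{-1/2}\ge12$, so rounding at most doubles each block size. Geometric summation gives
$$\sum_jm_j\le0.43n,\quad \frac1{m_1}\le12r^{-2J},\quad\frac{m_{j-1}}{m_j}\le2r,\quad\sum_j\frac1{m_j}\le C\sqrt\rho,\quad \rho m_J\le r^{-J}. \tag{5}$$
In particular, Assumption 1 applies to all the prompts used.

Let $V_j=F_{g_j}(t_j)$. The variable $V_1$ is a uniform order statistic, or equals 1. Its bias for $\gamma$ is at most $1/(m_1+1)$ and its variance is at most $1/(4m_1+8)$. Thus $\|V_1-\gamma\|_2\le m_1^{-1/2}$.

For $j\ge2$, condition on the examples preceding $B_j$ and apply Lemma 2 with $A=\mathcal B(g_{j-1},t_{j-1})$. By (4) and Assumption 1, the corresponding disagreement $\delta_j$ satisfies
$$\mathbb E\delta_j\le4C_y\,\mathbb Ed(g_{j-1},g_j)\le4C_y\rho\,m_{j-1}.$$
Each increment $V_j-V_{j-1}$ is a martingale difference plus a drift in $[0,1/m_j]$. Orthogonality of martingale differences yields
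$$\|V_J-\gamma\|_2\le m_1^{-1/2}+\Big(32C_y\rho\sum_{j\ge2}\frac{m_{j-1}}{m_j}\Big)^{1/2}+17\sum_{j\ge2}\frac1{m_j}\le C\sqrt J\,\rho^{J/(2J+1)}, \tag{6}$$
where we used (5) and $\rho r=r^{-2J}$.

Finally, $\mathbb Ed(g_J,f_n)\le\rho m_J\le\rho^{J/(2J+1)}$. This proves the theorem for $Q\le L$. For $L<Q<2\lfloor L\rfloor$, both (6) and $R(Q,\rho)$ are of order $\sqrt{\rho L}$. ∎

### B.3 Proof of Theorem 2 for pooled relays

**Lemma 3.** *Let $H$ be the empirical distribution function of $m$ independent uniforms, and let*
$$\omega=\sup_{v\in[0,1]}\big\{|H(v)-H(\gamma)-(v-\gamma)|-\tfrac12|v-\gamma|\big\}.$$
*Then $\mathbb E\omega\le C/m$.*

*Proof.* By monotonicity, restricting $v$ to $0$, $1$ and the points $\gamma\pm i/m$ lowers the supremum by at most $3/(2m)$. At such a point, $N=m|H(v)-H(\gamma)|$ is binomial with mean $\mu=m|v-\gamma|$. For $u>0$, Bernstein's inequality gives
$$\mathbb P\{|N-\mu|>\mu/2+u\}\le2e^{-(\mu/2+u)/5}.$$
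Sum over the grid and integrate over $u$. ∎

Now $J=\lfloor L\rfloor$, so $r\le e$ and $m_J\le m$. Since $n\ge2^{20}$, all prompts have more than $n/2+1$ examples. Put $\epsilon=\sqrt\rho+\sqrt{\rho L/K}$. Since $K\ge Q/(4L)$, we have $\epsilon\le\sqrt\rho+2R$, and it suffices to show $\mathbb E\mathcal E\le C\epsilon$.

Write $F_k=F_{g^{(k)}}$ and $\eta_k=\sup_t|F_k(t)-F_{f_n}(t)|$. The prompt of $g^{(k)}$ omits at most $3m$ examples. Order invariance, Assumption 1 and (3) give
$$\mathbb Ed(g^{(k)},f_n)+\mathbb E\eta_k\le C\sqrt\rho. \tag{7}$$

For each fixed $k$, applying $F_k$ to the slot residuals of relay $k$ produces $m$ independent uniforms. Let $H_k$ be their empirical distribution function, and let $\omega_k$ be as in Lemma 3. Almost surely, for all $t$, the fraction of these residuals at most $t$ equals $H_k(F_k(t))$. A bar denotes an average over $k$.

*Step 1: the pooled count.* Let $V^{(k)}$ be the $P$-probability of the band returned by relay $k$, and let $X_k=H_k(V^{(k)})-H_k(\gamma)$. Then
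$$\bar X=\frac a{Km}-\frac1K\sum_kH_k(\gamma).$$
Given the examples preceding its slots, $m|X_k|$ is binomial with success probability $|V^{(k)}-\gamma|$. By (6),
$$\mathbb EX_k^2\le\mathbb E(V^{(k)}-\gamma)^2+m^{-1}\mathbb E|V^{(k)}-\gamma|\le C\rho L .$$

Given $\mathcal D$, the $X_k$ are i.i.d., and each random ordering is an exchangeable sequence. Almost surely, held-out residuals have no ties for any of the finitely many possible prompts. So (2) applies conditionally on $\mathcal D$, and with (5) it gives
$$0\le\mathbb E[H_k(V^{(k)})\mid\mathcal D]-\gamma\le C\sqrt\rho .$$

For the other term of $X_k$, conditional independence gives
$$\mathbb E\big(\mathbb E[H_1(\gamma)-\gamma\mid\mathcal D]\big)^2=\mathbb E\big[(H_1(\gamma)-\gamma)(H_2(\gamma)-\gamma)\big].$$
We bound this by the usual stability decoupling (Bousquet & Elisseeff, 2002; Anonymous, 2026, Lemma 3). Fix one slot in each of orderings 1 and 2. Let $i,i'$ be their example indices, and let $\xi,\xi'$ be their centered indicators $\mathbf 1\{F_k(\text{residual})\le\gamma\}-\gamma$. The indices coincide with probability $1/(n-m)\le2\rho$.

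Condition on orderings with $i\ne i'$. The variable $\xi$ has mean zero given all examples other than $Z_i$. Let $\xi''$ be $\xi'$ recomputed after deleting $Z_i$ from its prompt, if present. It does not depend on $Z_i$, so $\mathbb E\xi\xi''=0$. By (4), order invariance and Assumption 1,
$$|\mathbb E\xi\xi'|\le\mathbb E|\xi'-\xi''|\le4C_y\rho .$$
It follows that $\mathbb E(\mathbb E[X_1\mid\mathcal D])^2\le C\rho$, and hence
$$\mathbb E\bar X^2\le C\rho+K^{-1}\mathbb EX_1^2\le C\epsilon^2. \tag{8}$$

*Step 2: the pooled radius.* Put $v_k=F_k(T)$ and $v=F_{f_n}(T)$. Each relay has at most one slot residual equal to $T$. The number of residuals at most $T$ therefore lies in $[a,a+K]$, so
$$\Big|\frac1K\sum_k\{H_k(v_k)-H_k(\gamma)\}\Big|\le|\bar X|+\frac1m .$$
The definition of $\omega_k$ and the bound $|v_k-v|\le\eta_k$ give
$$|v-\gamma|-\bar\eta\le|\bar X|+m^{-1}+\bar\omega+\tfrac12(|v-\gamma|+\bar\eta).$$
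By (7), (8) and Lemma 3, $\mathbb E|v-\gamma|\le C\epsilon$. Using (7) and Lemma 3 once more,
$$\mathbb E|v_1-\gamma|\le C\epsilon,\qquad\mathbb E|H_1(v_1)-H_1(\gamma)|\le\tfrac32\mathbb E|v_1-\gamma|+\mathbb E\omega_1\le C\epsilon. \tag{9}$$

*Step 3: the final check.* Let $A,A^*$ be as in Appendix A, and let $O=\{z:F_1(s(z))>\gamma\}$. Then $P(A\triangle O)=|v_1-\gamma|$. The replacement and slot-symmetry arguments of Appendix A give
$$\mathbb EP(A^*\triangle O)=\mathbb E|H_1(v_1)-H_1(\gamma)| .$$
Thus $p=P(A\setminus A^*)$ satisfies $\mathbb Ep\le C\epsilon$ by (9).

Let $u=P(A)=1-v_1$. Given $\mathcal D$ and the orderings, the check fails with probability at most $(1-u)^m+p/u$ when $u>0$. Its unconditional failure probability is therefore at most
$$\mathbb P\{u<\alpha/2\}+e^{-\alpha m/2}+2\mathbb Ep/\alpha\le C\epsilon,$$
where the first term is bounded by Markov's inequality and (9). Failure adds at most 1 to $\mathcal E$. Together with (7) and (9), this gives $\mathbb E\mathcal E\le C\epsilon$. ∎

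## C Proof of the lower bound

For $\pi\in[0,1/2]$, consider the distribution function
$$G_\pi(t)=\pi\min(t,1)+(1-\pi)\min(t/2,1),\qquad t\ge0 .$$
Its $\gamma$-quantile is $q(\pi)=2\gamma/(1+\pi)$ if $\pi\ge1-2\alpha$, and $q(\pi)=2-2\alpha/(1-\pi)$ otherwise. This function is continuous and decreasing, and
$$|q(\pi)-q(\pi')|\ge\tfrac12\min(\alpha,\gamma)\,|\pi-\pi'|. \tag{10}$$

For the term $n^{-1/2}$, take $f\equiv0$, a constant covariate, and $y\sim\pi\,\mathrm U[-1,1]+(1-\pi)\,\mathrm U[-2,2]$ with $\pi=1/4\pm1/(8\sqrt n)$. Both instances belong to $\mathcal C(n,\rho)$. The Kullback–Leibler divergence between the two samples is at most $0.6$. Le Cam's two-point bound and (10) give risk at least $cn^{-1/2}$. It remains to prove the bound $cR(Q,\rho)$.

### C.1 Hard instances

Let $\lambda>0$ be chosen in Section C.4. Define
$$b=\sqrt{\lambda\rho},\qquad w_i=\rho2^{i-1},\qquad\mathcal I=\big\{i\in\mathbb Z:\ 2\sqrt{\max(\lambda,1)\rho}\le w_i\le1/8\big\}.$$
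Every scale $i\in\mathcal I$ is positive and has $b\le w_i/2$. With $L_2=\log_2(1/\rho)$,
$$|\mathcal I|\ge\tfrac12\{L_2-\log_2\max(\lambda,1)\}-5. \tag{11}$$

Draw independent uniform signs $\theta_i$, $i\in\mathcal I$. Given $\theta$, a *type* consists of the following independent variables:

- bits $E_i\sim\mathrm{Bernoulli}(w_i+\theta_ib)$, for $i\in\mathcal I$;
- thresholds $\tau_i$, uniform on $\{2^i,\dots,2^{i+1}-1\}$, for $i\in\mathcal I$;
- a uniform sign $\sigma$.

Call a type *learnable* if some $E_i=1$. This has probability
$$\pi(\theta)=1-\prod_{i\in\mathcal I}(1-w_i-\theta_ib)\le3/8 .$$

Split each of the finitely many types into $N$ *items* of equal probability. Give every item an independent uniform *name* in $[0,1]$. The covariate is the name of a random item. Its response is uniform on $[\sigma-1,\sigma+1]$ if the item is learnable, and uniform on $[-2,2]$ otherwise.

For a prompt $D$, let $h(D)$ be $n+1$ minus the number of distinct item names in $D$. Define $f(D,x)$ as follows.

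- If $x$ occurs in $D$, return the mean response attached to it, clipped to $[-2,2]$.
- Otherwise, if $x$ names an item with $E_i=1$ and $\tau_i\ge h(D)$ for some $i$, return its sign $\sigma$.
- Otherwise, return $0$.

For large $N$, every realization with distinct names belongs to $\mathcal C(n,\rho)$. Order invariance and Assumption 2(i) are immediate.

For Assumption 1, appending an example changes the prediction at that item by at most 4, and the item has probability at most $1/N$. It also lowers $h$ by at most one. This changes other predictions by at most 1, on a set of probability at most $\max_i(w_i+b)2^{-i}\le3\rho/4$. So the assumption holds for $N\ge16/\rho$.

For Assumption 2(ii), the items in $D_n$ have total probability at most $n/N$. All other residuals are at most 2, and those of non-learnable items are uniform on $[0,2]$. For large $N$, the residual density is therefore at least $1/5$ on $[0,2]$, and $F_{f_n}(2)\ge1-\alpha/2$. The assumption follows with $c_0=\alpha/5$.

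If the sampled items are distinct, then $h(D_n)=1$ and $\sup_t|F_{f_n}(t)-G_{\pi(\theta)}(t)|\le n/N$. In that case $|q_n-q(\pi(\theta))|\le4n/N$.

### C.2 What a call reveals

The supremum in Theorem 3 is at least the average risk over $\theta$ and the names. We may truncate the reported length at 8, since this does not increase the loss.

Run the procedure against the predictor that recognizes only sampled names. The finitely many covariates it submits are independent of the unsampled names, which have continuous distributions. Almost surely it submits none of them, so this run agrees with the true one.

The $n+1$ sampled items are distinct except with probability at most $(n+1)^2/N$. Letting $N\to\infty$, it suffices to bound the risk of estimating $2q(\pi(\theta))$ in the experiment where every draw receives a fresh name.

In that experiment, the response of a draw is uniform on $[-2,2]$ whatever its bits and thresholds. For a learnable draw, $\sigma$ is the sign of the response. Reveal all $n+1$ names, responses and thresholds in advance. These are independent of $\theta$ and of the bits.

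A prompt with $h(D)=h$ omits exactly $h$ of the sampled points. All answers to that call are determined by the information already revealed and by the bits $E_i$ of the omitted points at scales with $2^{i+1}>h$. We reveal all of these bits.

Given $\theta$, the bits are independent, and the choice of which to reveal depends only on past observations and independent randomness. The likelihood therefore factors over scales. In particular, the $\theta_i$ are independent under the posterior after every call.

### C.3 Unresolved scales

Let $\mu_i$ be the current posterior mean of $\theta_i$. It is a martingale starting at zero. Revealing one new bit $E$ at scale $i$ changes it by an amount whose conditional second moment is
$$\frac{\mathrm{Cov}(\theta_i,E)^2}{\mathrm{Var}(E)}\le\frac{4b^2}{w_i}.$$
Here we used $\mathrm{Cov}(\theta_i,E)=b(1-\mu_i^2)$ and the fact that the conditional mean of $E$ lies in $[w_i/2,3/16]$.

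Consider a call with $h\ge1$, and let $i_0$ be the least integer with $2^{i_0+1}>h$. Scales below $i_0$ are unaffected. At scale $i=i_0+j$ with $j\ge0$, at most $h$ new bits are revealed. The change in $\mu_i$ thus has conditional second moment at most
$$4hb^2/w_i\le16\lambda\,2^{-j}. \tag{12}$$

Say that the call *saturates* this scale if $16\lambda2^{-j}\ge1$. This is determined before the answers are seen. A call saturates at most $\log_2\lambda+5$ scales if $\lambda\ge1$, and none if $\lambda<1/16$. Over its unsaturated scales, the bounds (12) sum to at most $\min(2,32\lambda)$.

Let $S_i$ be the sum of the increments of $\mu_i$ over the calls that do not saturate $i$. By orthogonality,
$$\sum_i\mathbb ES_i^2\le Q\min(2,32\lambda).$$
At a scale that is never saturated, the final $\mu_i$ equals $S_i$. Let $W=\sum_i(1-\mu_i^2)$ be the total posterior variance after the last call. By Markov's inequality, with probability at least $1/2$,
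$$W\ge\#\{\text{scales never saturated}\}-2Q\min(2,32\lambda). \tag{13}$$

We next convert posterior variance into risk. Write
$$-\log(1-\pi(\theta))=\text{const}+\sum_ib_i\theta_i,\qquad b_i=\operatorname{artanh}\frac b{1-w_i}\in[b,2b].$$
Condition on the full transcript. Let $\theta'$ be an independent posterior draw, and set $\Delta=\sum_ib_i(\theta_i-\theta_i')$. Its summands are independent, symmetric and bounded by $4b$, and $\varsigma^2=\mathbb E\Delta^2\ge2b^2W$. If $W\ge1$, then
$$\mathbb E\Delta^4\le3\varsigma^4+16b^2\varsigma^2\le11\varsigma^4,$$
so Hölder's inequality gives $\mathbb E|\Delta|\ge\varsigma/\sqrt{11}$.

Since $\pi\le1/2$, we have $|\pi(\theta)-\pi(\theta')|\ge|\Delta|/2$. By the triangle inequality and (10), any reported length has posterior risk at least
$$\mathbb E|q(\pi(\theta))-q(\pi(\theta'))|\ge c\,b\sqrt W\qquad\text{whenever }W\ge1. \tag{14}$$

### C.4 Choice of the perturbation size

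Suppose first that $2Q+1\le L_2/10$. Take $\lambda=2^{-10}\rho^{-1/(2Q+1)}\ge1$. Then (11) gives $|\mathcal I|\ge Q(\log_2\lambda+10)$, so at least $5Q$ scales are never saturated. By (13), $W\ge Q$ with probability at least $1/2$. By (14), the risk is at least
$$c\sqrt{Q\lambda\rho}\ge c'\sqrt Q\,\rho^{Q/(2Q+1)}\ge c'R(Q,\rho).$$

Otherwise $Q>L_2/30$. Take $\lambda=L_2/(512Q)<1/16$, so that no scale is saturated. Since $L_2\ge20$, (11) gives $|\mathcal I|\ge L_2/4$. By (13), $W\ge L_2/8$ with probability at least $1/2$. By (14), the risk is at least $cL_2\sqrt{\rho/Q}$. In this case $\rho^{Q/(2Q+1)}\le32\sqrt\rho$, so the risk is again at least $c'R(Q,\rho)$. This proves Theorem 3. ∎

## D Stability examples

*Proof of Proposition 1.* (a) Appending an example changes a softmax average by at most $2M$ times the normalized weight of that example. By symmetry, this weight has mean $1/(k+1)$.

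(b) The new example is among the $\nu$ nearest neighbors with probability $\nu/(k+1)$. It then changes the prediction by at most $2M/\nu$.

(c) Let $u_i=(x_i-x)/h$ and $\kappa_i=e^{-\|u_i\|^2/2}$. Let $\psi_i$ be the vector of monomials in $u_i$ of degree at most $p=\lceil\beta\rceil-1$. Put
$$A_k=\sum_{i\le k}\kappa_i\psi_i\psi_i^\top,\qquad\vartheta_k=A_k^{-1}\sum_{i\le k}\kappa_i\psi_iy_i .$$
Lemma 4 and Theorem 3 of Anonymous (2026) give the following for $kh^d\ge1$, outside an event of probability at most $Ce^{-ckh^d}$:

- $\|A_k^{-1}\|\le C/(kh^d)$;
- $\sum_{i\le k}\kappa_i(1+\|u_i\|^{p+\beta})\le Ckh^d$;
- $f_{h,\varepsilon}(D_k,x)$ is within $\varepsilon$ of the clipped intercept of $\vartheta_k$.

When these hold for both $k$ and $k+1$, we have $\|\vartheta_k\|\le C$. The identity
$$\vartheta_{k+1}-\vartheta_k=A_{k+1}^{-1}\kappa_{k+1}\psi_{k+1}\,(y_{k+1}-\psi_{k+1}^\top\vartheta_k)$$
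then gives $\|\vartheta_{k+1}-\vartheta_k\|\le C\kappa_{k+1}\|\psi_{k+1}\|^2/(kh^d)$.

The design density is bounded, so $\mathbb E\,\kappa_{k+1}\|\psi_{k+1}\|^2\le Ch^d$. Clipping is one-Lipschitz and bounds the output on the exceptional events. The mean change in the prediction is therefore at most $C/k+2\varepsilon+Ce^{-ckh^d}$, which is $O(1/n)$ for $k\ge\lfloor n/2\rfloor$. ∎
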